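# On the Optimal Error of Learning Gaussian Mixtures over an Adversarial Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian mixtures can be learned despite outliers when the whole sample fits in memory. However, robust estimators with nearly linear memory are known only for simpler tasks, and they require i.i.d. arrivals. We study one-pass learning of a mixture of $k$ identity-covariance Gaussians in $\mathbb R^d$, where an adversary replaces an $\epsilon$ fraction of the samples and then chooses the order of the stream.

For every $\gamma>0$, we give an algorithm with total variation error $O(\sqrt{k\epsilon\log(1/\epsilon)})$. It uses $d^{1+\gamma}$ samples and $d$ bits of memory, up to factors polynomial in $k$, $1/\epsilon$ and logarithms. It needs no separation between the means and no lower bound on the weights. We also prove that the dependence on $\epsilon$ is optimal. For every $\eta>0$ and a large enough constant $k$, any one-pass algorithm with $n\ge d$ samples and $s$ bits, where $n^2s\le d^{4-\eta}$, has error $\Omega(\sqrt{\epsilon\log(1/\epsilon)})$. With unlimited memory, error $O(\epsilon)$ is attainable.

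## 1 Introduction

The Gaussian mixture is a basic model for clustering and density estimation. Since real data contain outliers, much effort has gone into learning mixtures from corrupted samples (Diakonikolas et al., 2016; Bakshi et al., 2022; Liu and Moitra, 2022). These algorithms store the data or its moments, so their memory is at least quadratic in the dimension, whereas a mixture with known covariance has only $O(kd)$ parameters.

This paper asks how accurately one can learn the distribution
$$f=\sum_{i=1}^k w_i\,\mathcal N(\mu_i,I_d)\tag{1}$$
in one pass, with memory nearly linear in $d$. The weights $w_i$ and the means $\mu_i$ are unknown. An $\epsilon$ fraction of the stream is corrupted, and its order is arbitrary. For instance, it may be sorted by cluster or by any function of the features.

Diakonikolas et al. (2022) initiated high-dimensional robust statistics with nearly linear memory. They estimate a single mean from $\tilde O(d^2/\epsilon^2)$ i.i.d. draws of a contaminated distribution. They left open the memory needed for clustering and mixture learning, and the case of an adversary that chooses both the outliers and the order. Problem (1) involves both questions.

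Existing techniques do not apply to it. Streaming filters learn from one part of the stream and clean the next, which fails when the two parts have different distributions. Streaming PCA in arbitrary order is known to work when the top eigenvalue exceeds the others by a polylogarithmic factor (Price and Xun, 2024). Here the relevant eigenvalues exceed the noise level only by a factor $1+\tilde O(\epsilon)$. It is also unclear what error to aim for, because a direction revealed late in the stream may be needed to interpret points that have already been discarded.

We determine the optimal dependence on $\epsilon$. Our contributions are as follows.

- We give a one-pass algorithm with error $O(\sqrt{k\epsilon\log(1/\epsilon)})$, nearly linear memory and almost linear sample size. We are not aware of an earlier robust learner for (1) with subquadratic memory, even for i.i.d. arrivals.
- For balanced mixtures and $\epsilon\le1/\mathrm{poly}(k)$, the same algorithm recovers the means at separation $O(\sqrt{\log k})$, which is the optimal order even offline.
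- We prove an unconditional lower bound of $\Omega(\sqrt{\epsilon\log(1/\epsilon)})$ when $n^2s\le d^{4-\eta}$. It matches the upper bound, including the logarithm, for every large enough constant $k$.

## 2 Related Works

Projecting a spherical mixture onto its principal subspace goes back to Vempala and Wang (2004). Regev and Vijayaraghavan (2017) showed that separation of order $\sqrt{\log k}$ is the threshold for recovering the means from polynomially many samples. With outliers, Diakonikolas et al. (2016) obtained error $\mathrm{poly}(k)\,\tilde O(\sqrt\epsilon)$ for spherical mixtures, and Liu and Moitra (2022) obtained $\tilde O(\epsilon)$ for constant $k$ under mild conditions. These are batch algorithms. Raghunathan et al. (2017) gave a streaming algorithm for uncorrupted i.i.d. data with separation of order $(k\log k)^{1/4}$.

Low-memory spectral methods have also been studied extensively. Frequent Directions (Liberty, 2013) tolerates any order, but its guarantee needs memory of order $d^2$ to resolve a spike of constant strength in isotropic noise. A linear sketch of the centered covariance ignores the order, but it uses about $d^2$ samples and is not robust. Diakonikolas et al. (2023) solved robust PCA with nearly linear memory for i.i.d. contaminated data, and again noted that adaptive contamination is open.

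Our algorithm borrows several ideas. It scores points with a density matrix, as Dong et al. (2019) do. It uses a fresh sketch for each block of decisions, which is the sketch switching of Ben-Eliezer et al. (2022). It removes heavy directions with a randomized range finder (Halko et al., 2011). Complex interpolation for ordered matrix products appears in Sutter et al. (2017). Our lower bound uses the moment-matching corrections of Diakonikolas et al. (2017), and a stopping argument in the spirit of Raz (2017) and Garg et al. (2018). It also uses posterior replicas, a standard device in the statistical physics of inference.

Two recent works are close in technique. Buzaglo et al. (2026) obtain nearly optimal regret for online PCA with linear memory by extending a potential to complex step sizes. Their input is oblivious, whereas the points accepted by a filter depend on its own randomness. The preprint arXiv:2612.42591 proves that non-Gaussian component analysis with $2m-1$ matched moments and $N$ samples requires $\Omega(d^2/N^{2/m})$ bits, and applies this to mixtures. That trade-off is stronger than ours for large $m$, but it concerns a testing problem. We need the memory to remain uninformative about one hidden direction *after a second one is revealed*, which a testing bound does not give.

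## 3 Preliminaries

**Adversarial Stream.** The data are generated as follows.

**Assumption 1.** *The means in (1) satisfy $\|\mu_i\|\le\Gamma$, where $\Gamma\ge2$. First, $n$ independent samples are drawn from $f$. An adversary who sees $f$ and all samples, but not the coins of the algorithm, replaces at most $\epsilon n$ samples by arbitrary points. It then presents the $n$ points in any order.*

The algorithm knows $d,n,k,\epsilon,\Gamma$. Since $\epsilon$ only bounds the contamination from above, it also serves as an accuracy parameter. It is at most a small absolute constant. In the upper bound we assume, without loss of generality, that $1/\epsilon$ is an integer.

**Memory Model.** An algorithm with $s$ bits has at most $2^s$ states. Its next state may depend on the current state, the time, the arriving point and its coins. Its output is a distribution determined by the final state and the coins.

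**Notations.** We write $P_V^\perp$ for the projection onto the orthogonal complement of $V$, and $\|\cdot\|$ for the Euclidean or operator norm. Let $L=\lceil\log_2(n\Gamma)\rceil$. For fixed $\gamma>0$, "poly" denotes a quantity bounded by $(kL/\epsilon)^{c(\gamma)}$. The constant $C$ may change from line to line.

## 4 One-Pass Mixture Learning Algorithm

The algorithm finds a subspace $U$ of dimension poly that nearly contains the means. It then fits a mixture inside $U$ to a small random subsample.

**Spectral Filter.** The basic routine reads $M$ consecutive blocks of vectors and accepts or rejects each vector on arrival. It has a width $\Lambda$, a rate $\alpha\in(0,1]$, a threshold $h$ and a flatness parameter $\beta\in(0,1]$.

Let $A_j=\Lambda^{-1}\sum yy^\top$, summed over the accepted vectors of block $j$, and let $P_j$ be a projection chosen before that block. Starting from $S_{0,0}=I$ and $S_{0,q}=0$ for $q\ne0$, define
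$$S_{j,q}=(I-A_j)P_jS_{j-1,q}+A_jP_jS_{j-1,q-1},\qquad \Phi_j=\sum_{q}(1+\alpha)^q\|S_{j,q}\|_F^2.\tag{2}$$
The score of a vector $y$ in block $j$ is $s(y)=y^\top\rho_jy$, where
$$\rho_j=\Phi_{j-1}^{-1}\sum_q(1+\alpha)^qP_jS_{j-1,q}S_{j-1,q}^\top P_j .$$
Note that $\operatorname{tr}\rho_j\le1$. We read $0/0$ as $0$. The score is estimated with a random sign matrix $\Omega_j$:
$$\hat s(y)=\frac{\sum_q(1+\alpha)^q\|(P_jS_{j-1,q}\Omega_j)^\top y\|^2}{\sum_q(1+\alpha)^q\|S_{j-1,q}\Omega_j\|_F^2}.$$

> **Algorithm 1: Filter$(\Lambda,\alpha,h,\beta)$**
>
> 1. For $j\le M$, draw independent sign matrices $\Omega_j$ with $CL$ columns and $\Omega'_j$ with $10L\lceil48/\beta^2\rceil$ columns.
> 2. For each block $j=1,\dots,M$:
>    - If $\beta=1$, let $W_j=\{0\}$. Otherwise, scale each nonzero column of the matrices $S_{j-1,q}\Omega'_j$ to sup norm $n^2$, round it to integers, and let $W_j$ be the span of the results. Set $P_j=P_{W_j}^\perp$.
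>    - Accept an arriving vector $y$ if and only if $\hat s(y)\le2h$.
>    - At the end of the block, apply the update (2).
> 3. Return $W=W_1+\dots+W_M$.

No $d\times d$ matrix is formed. We store only the products of $S_{j,q}$ with the sign matrices. These products stay fixed during a block, so their images under $A_j$ can be accumulated one point at a time.

**Multiscale Sieve.** The filter needs every block to have second moment at most $\Lambda I$, and outliers can violate this. We enforce it by filtering shorter blocks first. With a large absolute integer constant $C_1$, set
$$\delta=\frac{\epsilon}{6k},\quad E=\frac{kL}{\epsilon},\quad r=\Big\lceil C_1\sqrt{L/\delta}\Big\rceil,\quad\beta_0=\frac{\delta^2}{4r^2},$$
$$K=2r^2+C_1EL,\quad B=\big\lceil(8L)^{1+1/\gamma}\big\rceil,\quad K_1=\frac{8KLB}{\delta},$$
$$\Lambda_i=K_1\big((8L)^id+B^i\big),\qquad h_i=\frac{KL(d+B^{i-1})}{\delta B^{i-1}}.$$

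> **Algorithm 2: Sieve, on $N$ vectors**
>
> Let $H$ be the largest integer with $B^H\le\delta^2N/(8LK_1)$. Each vector passes through the levels in turn, and a rejected vector is replaced by $0$. The last block of a level may be short.
>
> 1. Level $0$ rejects $y$ if $\|y\|^2>\Lambda_0$.
> 2. Level $i=1,\dots,H$ uses blocks of length $B^{i-1}$. It runs a fresh Filter$(\Lambda_{i-1},1,h_i,1)$ on each consecutive group of $B$ blocks.
> 3. The top level uses blocks of length $B^H$. It runs one Filter$(\Lambda_H,\delta,9,\beta_0)$ and returns its subspace.

**Learning the Mixture.** The sieve protects a clean point when its mean has norm at most $r$. A component may have a much larger mean, and it may first appear at any time. We therefore maintain a growing subspace and work modulo that subspace.

> **Algorithm 3: One-pass mixture learner**
>
> 1. Replace each point of norm above $\Gamma+n$ by $0$, and round all points to the grid $n^{-2}\mathbb Z^d$. Call the results $x_1,\dots,x_n$. Store the points at poly independent uniform positions.
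> 2. Split the stream into $E$ epochs of nearly equal length, and let $V_1=\{0\}$. In epoch $e$, for each $j=1,\dots,L$, run a Sieve on the vectors $2^{-j}P_{V_e}^\perp x_t$. Let $V_{e+1}$ be the sum of $V_e$ and the $L$ outputs.
> 3. In parallel, run a main Sieve on the whole stream, giving it $P_{V_e}^\perp x_t$ during epoch $e$. Let $U$ be the sum of its output and $V_{E+1}$.
> 4. Let $\mathcal H_U$ consist of the $k$-mixtures with weights in $(\epsilon/k)\mathbb Z$ and means in a fixed $\epsilon$-net of the radius-$\Gamma$ ball of $U$. Return the minimum-distance estimate $\hat f\in\mathcal H_U$ for the stored points (Section A.2.5).

## 5 Theoretical Analysis

### 5.1 Error of Algorithm 3

**Theorem 1.** *For every $\gamma>0$ there is a constant $c(\gamma)$ with the following property. Under Assumption 1, if $n\ge d^{1+\gamma}(kL/\epsilon)^{c(\gamma)}$, then Algorithm 3 uses at most $d\,(kL/\epsilon)^{c(\gamma)}$ bits, and with probability at least $0.9$,*
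$$\mathrm{TV}(\hat f,f)\le C\sqrt{k\epsilon\ln(1/\epsilon)},$$
*where $C$ is an absolute constant.*

**Corollary 1.** *In the setting of Theorem 1, let $\tau$ be at least its error bound. Suppose that $w_i\ge C\tau$ and $\|\mu_i-\mu_j\|\ge C\sqrt{\ln(k/\tau)}$ for all $i\ne j$. Then, with probability at least $0.9$ and after relabeling, $\|\hat\mu_i-\mu_i\|=O(\tau/w_i)$ and $|\hat w_i-w_i|=O(\tau)$ for all $i$.*

For equal weights, $k\ge2$ and $\epsilon\le ck^{-4}$ with a small constant $c$, we may take $\tau$ to be a small multiple of $1/k$. The required separation is then $O(\sqrt{\log k})$.

**Remark 1.** Each point is processed in time $d\cdot\mathrm{poly}$. Step 4 is an exhaustive search over $\exp(\mathrm{poly})$ candidates, and we do not claim polynomial time for it.

### 5.2 Lower Bound for One-Pass Algorithms

**Theorem 2.** *For every $\eta\in(0,1)$, let $k_0=\lceil60/\eta\rceil+1$. There are $c,\epsilon_0>0$ such that the following holds for all $k\ge k_0$, $\Gamma\ge k_0$, $\epsilon\le\epsilon_0$ and $d\ge d_0(\eta,\epsilon)$. Suppose that $n\ge d$ and $n^2s\le d^{4-\eta}$. For every one-pass algorithm with $s\ge1$ bits, there are a mixture and an adversary satisfying Assumption 1 for which, with probability at least $0.9$,*
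$$\mathrm{TV}(\hat f,f)\ge c\sqrt{\epsilon\ln(1/\epsilon)}.$$

The theorem allows unlimited computation, and $\hat f$ need not be a mixture.

**Corollary 2.** *Fix $a,b>1$ with $2a+b<4$, a large enough $k$, $\Gamma=k$, and a small $\epsilon$. Let $n=\lceil d^a\rceil$ with $d$ large. The minimax error of one-pass algorithms with $\lceil d^b\rceil$ bits is $\Theta(\sqrt{\epsilon\log(1/\epsilon)})$, with constants depending only on $a,b,k$. With unlimited memory it is $O(\epsilon)$.*

**Discussion.** In the hard instance, the means are spread along a direction $v$ and displaced by about $\pm\sqrt{\epsilon\log(1/\epsilon)}$ along a direction $u$. The adversary puts all evidence about $u$ at the start of the stream, where it appears only in high-order moments. The rest of the stream reveals $v$, which would make that evidence easy to read. By then the early points have been discarded.

## 6 Conclusions

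We showed that Gaussian location mixtures can be learned from a corrupted, arbitrarily ordered stream with nearly linear memory and almost linearly many samples. For every large enough constant number of components, the optimal error in this regime is $\Theta(\sqrt{\epsilon\log(1/\epsilon)})$. We have not determined the optimal dependence on $k$, the smallest $k$ for which the lower bound holds, or the optimal error when $n^2s\ge d^4$.

# Supplementary Materials

## A Proof

### A.1 Proof Sketch

**Proof Sketch of Theorem 1.** Accepted points have small scores, so the potential $\Phi_j$ grows slowly. Hadamard's three-circles theorem shows that it must grow quickly if those points have large variance in some direction outside $W$. Because the top-level matrices $\rho_j$ have small norm, clean points have average score at most $1+O(\delta)$ in any order. The variance outside $U$ is therefore at most $1+O(\epsilon)$. The Gaussian noise accounts for almost all of it, so the means lie close to $U$.

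**Proof Sketch of Theorem 2.** We cut the early part of the stream into blocks and draw $\sqrt s$ replicas of the hidden parameter from its posterior given one block. The replicas are only weakly dependent. Hence an $s$-bit summary of the block carries $O(\sqrt s)$ nats about each of them. Summing over the blocks gives $o(d)$ nats, which is too little to locate $u$ even when $v$ is known.

### A.2 Proof of Theorem 1

We take $c(\gamma)$ large enough that $n/d^{1+\gamma}$ exceeds every poly quantity below. Write the rounded version of clean sample $t$ as $\mu_{c_t}+\xi_t$, where $\xi_t$ is within $1/n$ of a standard Gaussian vector $z_t$. Let $n_i$ be the number of samples with $c_t=i$. An unaltered sample is also indexed by its position in the stream.

#### A.2.1 Characterization of the Clean Samples

**Lemma 1.** *With probability at least $0.98$, no clean sample has norm above $\Gamma+n$, and the following hold.*

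*(a) For $\beta\in\{1,\beta_0\}$, every nonempty $T\subseteq[n]$, and every $\rho\succeq0$ with $\operatorname{tr}\rho\le1$ and $\|\rho\|\le\beta$,*
$$\Big(\sum_{t\in T}\xi_t^\top\rho\,\xi_t\Big)^{1/2}\le\sqrt{|T|}+2\sqrt d+3\sqrt{\beta|T|\ln(en/|T|)}.$$

*(b) $\sum_{t}\xi_t\xi_t^\top\succeq(1-\epsilon)nI$.*

*(c) For all $i$, $\|\sum_{t:c_t=i}\xi_t\|^2\le Ckdn_i$ and $|n_i-w_in|\le\epsilon n/k$.*

*Proof.* Fix $T$ of size $m$, and let $Z_T$ have rows $z_t$, $t\in T$. The function $\sup_\rho\|Z_T\rho^{1/2}\|_F$ is $\sqrt\beta$-Lipschitz in $Z_T$. Its mean is at most $\mathbb E\|Z_T\|\le\sqrt m+\sqrt d$. By Gaussian concentration, it exceeds its mean by $3\sqrt{\beta m\ln(en/m)}$ with probability at most $(en/m)^{-4m}$.

There are at most $(en/m)^m$ sets of size $m$, and $(en/m)^m\ge en$. The total failure probability is thus at most $2n(en)^{-3}$. Rounding adds at most $1$, which proves (a). The case $m=1$ gives the bound on the norms.

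Part (b) follows from the standard bound $\sigma_{\min}(Z_{[n]})\ge\sqrt n-\sqrt d-5$, which fails with probability at most $e^{-12}$. Part (c) follows from the inequalities of Markov and Hoeffding. ∎

#### A.2.2 Characterization of the Filter

**Lemma 2.** *With probability at least $0.99$, every run of Algorithm 1 inside Algorithm 3 satisfies $s(y)/2\le\hat s(y)\le2s(y)$ for all its inputs, and $\|\rho_j\|\le\beta$ for all $j$.*

*Proof.* The input of a filter depends only on the stream, the lower levels and the sieves of earlier epochs. Within a filter, $\Omega_j$ and $\Omega'_j$ influence nothing before block $j$. Thus $\Omega_j'$ is independent of $S_{j-1,q}$, and $\Omega_j$ is independent of $S_{j-1,q}$, $P_j$ and the input.

The numerator and denominator of $\hat s$ each have the form $\sum_g g^\top Ng$ with $N\succeq0$, summed over the $CL$ columns of $\Omega_j$. By the Hanson–Wright inequality, each is within a factor $1\pm1/3$ of its mean, except with probability $n^{-10}$. The ratio of the means is $s(y)$.

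The norm bound is trivial for $\beta=1$. For $\beta=\beta_0$, split $\Omega'_j$ into $10L$ groups $\Omega$ of $m=\lceil48/\beta^2\rceil$ columns, and write $S=S_{j-1,q}$. Every unit $v\perp W_j$ and every column $w$ of $S\Omega$ satisfy $|\langle v,w\rangle|\le\|w\|/n$. Hence
$$\|P_jS\|^2\le\Big\|SS^\top-\tfrac1mS\Omega\Omega^\top S^\top\Big\|_F+\frac{\|S\Omega\|_F^2}{mn^2}.$$
Since $\mathbb E\|Sg\|^4\le3\|S\|_F^4$, the right side has mean at most $(\sqrt{3/m}+n^{-2})\|S\|_F^2\le\frac\beta2\|S\|_F^2$.

Sum over $q$ with weights $(1+\alpha)^q$. By Markov's inequality, each group certifies $\|\rho_j\|\le\beta$ with probability at least $1/2$. All groups fail with probability at most $n^{-10}$. A union bound over $O(nL^2)$ events finishes the proof. ∎

From now on we assume the events of Lemmas 1 and 2. In particular, a filter accepts every vector of score at most $h$, and every accepted vector has score at most $4h$.

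**Lemma 3.** *Suppose that $M\le n$ and that every input block of Algorithm 1 satisfies $\sum yy^\top\preceq\Lambda I$. Then every unit $u\perp W$ satisfies*
$$\sum_{\text{accepted}}\langle y,u\rangle^2\le(1+\alpha)\sum_{\text{accepted}}s(y)+\frac{4L\Lambda}{\alpha}.$$

*Proof.* We have $0\preceq A_j\preceq I$. For $\zeta\in\mathbb C$, let $S_j(\zeta)=\sum_q\zeta^qS_{j,q}$. By (2),
$$S_j(\zeta)=(I-A_j+\zeta A_j)P_jS_{j-1}(\zeta).$$
By Parseval's identity, $\Phi_j$ is the average of $\|S_j(\zeta)\|_F^2$ over the circle $|\zeta|^2=1+\alpha$. On this circle, convexity gives $|1-a+\zeta a|^2\le1+\alpha a$ for $a\in[0,1]$. Therefore $\Phi_j\le\Phi_{j-1}(1+\alpha\operatorname{tr}\rho_jA_j)$, and
$$\Phi_M\le d\exp\Big(\frac\alpha\Lambda\sum_{\text{accepted}}s(y)\Big).\tag{3}$$

Now let $p(\zeta)=u^\top S_M(\zeta)u$. Every factor of $S_M(\zeta)$ is a contraction when $|\zeta|\le1$, so $|p|\le1$ on the unit disc. Since $P_ju=u$ for all $j$, we have $p(1)=1$ and $p'(1)=\lambda:=\sum_ju^\top A_ju$.

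By Hadamard's three-circles theorem, $\psi(t)=\ln\max_{|\zeta|=e^t}|p(\zeta)|$ is convex. It satisfies $\psi(0)=0$ and $\psi(t)\ge\ln p(e^t)=\lambda t+o(t)$ as $t\downarrow0$. Hence $\psi(t)\ge\lambda t$ for all $t\ge0$. By the Cauchy–Schwarz inequality,
$$(1+\alpha)^\lambda\le\max_{|\zeta|^2=1+\alpha}|p(\zeta)|^2\le(M+1)\Phi_M.$$
Combine this with (3), $\ln(1+\alpha)\ge\alpha/(1+\alpha)$ and $\ln(d(M+1))\le2L$. ∎

#### A.2.3 Characterization of the Sieve

**Lemma 4.** *Consider any sieve of Algorithm 3, with $N$ inputs and output $W$. Let $G$ be a set of its positions that hold unaltered samples. Suppose that $y_t=\nu_t+Q_t\xi_t$ for $t\in G$, where $\|\nu_t\|\le r$ and $Q_t$ is a symmetric contraction that is constant on each epoch. Then all but $3\delta N$ positions of $G$ are accepted by all levels, and every unit $u\perp W$ satisfies*
$$\sum_{\text{accepted}}\langle y_t,u\rangle^2\le(1+7\delta)N+40(N-|G|).$$

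*Proof.* **Widths.** We claim that the output of level $i$ has second moment at most $\Lambda_iI$ on each block of length $B^i$. This is clear for $i=0$. For $i\ge1$, Lemma 3 with $W=\{0\}$ gives the bound
$$8h_iB^i+4L\Lambda_{i-1}=K_1(d+B^{i-1})+4L\Lambda_{i-1}\le\Lambda_i.$$

Since $N\ge n/(2E)$, we have $B^H\ge d^{1+\gamma}$. The choice of $B$ gives $(8L)^H\le(B^H)^{\gamma/(1+\gamma)}$, so $\Lambda_H\le2K_1B^H$. Thus the last term of Lemma 3 at the top level is at most $\delta N$. The top level has $M\le8LK_1B/\delta^2+1=\mathrm{poly}$ blocks, and so $4(M+E)d\le\delta^2N$.

**Lower levels.** Apply Lemma 1(a) with $\beta=1$ in each epoch. For every interval $J$ this gives
$$\sum_{t\in G\cap J}y_ty_t^\top\preceq K(d+|J|)I.$$
Hence level $0$ rejects no position of $G$. In a block of level $i$, the scores of the positions of $G$ sum to at most $K(d+B^{i-1})$. At most $\delta B^{i-1}/L$ of them exceed $h_i$. Level $i$ has at most $2N/B^{i-1}$ blocks and $H\le L$, so these levels reject at most $2\delta N$ positions of $G$.

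**Top level.** Cut the top blocks at the epoch boundaries, obtaining at most $M+E$ pieces. Let $T\subseteq G$ lie in one piece. The matrix $Q_t\rho_jQ_t$ has trace at most $1$ and norm at most $\beta_0$. Lemma 1(a), the triangle inequality and $r\ge3\sqrt L$ give
$$\Big(\sum_{t\in T}s(y_t)\Big)^{1/2}\le(1+\delta)\sqrt{|T|}+2\sqrt d.\tag{4}$$
If all scores in $T$ exceed $9$, then (4) forces $|T|\le4d$. So the top level rejects at most $4(M+E)d\le\delta N$ positions of $G$.

Combining (4) over the pieces by Minkowski's inequality gives $\sum_{t\in G}s(y_t)\le(1+2\delta)^2N$. Every other accepted vector has score at most $36$. Lemma 3 now gives the bound
$$(1+\delta)\big[(1+2\delta)^2N+36(N-|G|)\big]+\delta N,$$
which implies the claim because $\delta\le0.1$. ∎

#### A.2.4 Characterization of the Subspace

**Lemma 5.** *There is a set $\mathcal K\subseteq[k]$ with $\sum_{i\notin\mathcal K}n_i\le10\epsilon n$ and*
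$$\sum_{i\in\mathcal K}n_i\operatorname{dist}(\mu_i,U)^2\le Ckn\,\epsilon\ln(1/\epsilon).$$

*Proof.* **Coarse step.** Call component $i$ *present* in an epoch of length $N$ if that epoch holds at least $6\delta N$ of its unaltered samples. Suppose that $i$ is present in epoch $e$ and that $D=\operatorname{dist}(\mu_i,V_e)>r$. Choose $j\le L$ with $2^{-j}D\in(r/2,r]$.

Apply Lemma 4 to the sieve with scale $j$, taking $G$ to be these samples. A set $T\subseteq G$ of size at least $3\delta N$ is accepted. For a unit $u\perp V_{e+1}$, Lemmas 4 and 1(a) give
$$\sqrt{|T|}\,2^{-j}|\langle\mu_i,u\rangle|\le\sqrt{42N}+C\sqrt{NL}.$$
Thus $2^{-j}|\langle\mu_i,u\rangle|\le r/4$ when $C_1$ is large, and $\operatorname{dist}(\mu_i,V_{e+1})\le D/2$.

The subspaces only grow, so each component is present with $D>r$ in at most $L$ epochs. The number of unaltered samples that arrive while their mean is farther than $r$ from $V_e$ is therefore at most $k(2Ln/E+6\delta n)=3\epsilon n$.

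Apply Lemma 4 to the main sieve, with $G$ consisting of the remaining unaltered samples, so that $|G|\ge(1-4\epsilon)n$. At least $(1-5\epsilon)n$ unaltered samples are accepted, and
$$\sum_{\text{accepted}}\langle x_t,u\rangle^2\le(1+162\epsilon)n\qquad\text{for all unit }u\perp U.\tag{5}$$

**Fine step.** Let $T_i$ be the set of accepted unaltered samples of component $i$. Let $\mathcal K=\{i:|T_i|\ge n_i/2>0\}$ and $T=\bigcup_{i\in\mathcal K}T_i$. Then $T$ omits at most $10\epsilon n$ of the original samples, which proves the first claim.

Fix a unit $u\perp U$. Let $Y$ be the sum of $\langle\xi_t,u\rangle^2$ over the omitted samples, and let $Y_i$ be the part due to component $i$. Lemma 1(a) gives $Y\le Cn\epsilon\ln(1/\epsilon)$.

For $i\in\mathcal K$, put $b_i=\langle\mu_i,u\rangle$ and $\sigma_i=\sum_{t\in T_i}\langle\xi_t,u\rangle$. Write $\sigma_i$ as the sum over the whole component minus the sum over its omitted samples. Lemma 1(c) and the Cauchy–Schwarz inequality give $\sigma_i^2/|T_i|\le Ckd+2Y_i$. Using $2b_i\sigma_i\ge-|T_i|b_i^2/2-2\sigma_i^2/|T_i|$ and Lemma 1(b), we obtain
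$$\sum_{t\in T}\langle x_t,u\rangle^2\ge\frac12\sum_{i\in\mathcal K}|T_i|b_i^2+(1-\epsilon)n-5Y-Ck^2d.$$
Comparing with (5) shows that $\sum_{i\in\mathcal K}n_i(P_U^\perp\mu_i)(P_U^\perp\mu_i)^\top$ has norm at most $Cn\epsilon\ln(1/\epsilon)$. Its rank is at most $k$, which bounds its trace. ∎

#### A.2.5 Proof of Theorem 1

**Approximation.** Let $f_U$ be $f$ with its means projected onto $U$. Lemmas 1(c) and 5 and the Cauchy–Schwarz inequality give
$$\mathrm{TV}(f,f_U)\le\sum_iw_i\min\{1,\operatorname{dist}(\mu_i,U)\}\le C\sqrt{k\epsilon\ln(1/\epsilon)}.$$
Some member of $\mathcal H_U$ is within $2\epsilon$ of $f_U$.

**Selection.** We identify each mixture with the law of its rounded sample. This changes the distance between two mixtures by $O(d/n^2)\le\epsilon$, since averaging a Gaussian density over the grid cells changes each coordinate by $O(n^{-2})$ in total variation.

Let $\mathcal A_U$ be the family of sets $\{f'>f''\}$ with $f',f''\in\mathcal H_U$. The minimum-distance estimate minimizes $\max_{A\in\mathcal A_U}|\hat f(A)-\hat P(A)|$, where $\hat P$ is the empirical law of the stored points. It satisfies the deterministic inequality (Devroye and Lugosi, 2001, Chapter 6)
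$$\mathrm{TV}(\hat f,f)\le3\min_{f'\in\mathcal H_U}\mathrm{TV}(f',f)+2\max_{A\in\mathcal A_U}|\hat P(A)-f(A)|.$$

The subspace $U$ is spanned by poly integer vectors with entries at most $n^2$ in absolute value. So it takes at most $\exp(d\cdot\mathrm{poly})$ values, and $\ln|\mathcal A_U|\le\mathrm{poly}$. By Hoeffding's inequality and a union bound, with probability $0.99$ the $n$ clean samples estimate $f(A)$ within $\epsilon$ for all possible $U$ and all $A\in\mathcal A_U$.

The corruptions change each frequency by at most $\epsilon$. The stored positions are independent of the stream and of $U$, so subsampling adds at most $\epsilon$ with probability $0.99$. This proves the error bound.

**Memory.** At most $(L+1)^2$ filters are active at a time, and each stores poly vectors. By Cramer's rule, every projection we use has rational entries with a common denominator of poly bits. The input of a sieve involves at most $E$ projections, so the partial sums defining $A_j$ have the same property. Every stored sketch results from at most poly updates (2) applied to sign vectors. Exact arithmetic therefore needs poly bits per entry, and $d\cdot\mathrm{poly}$ bits in total. ∎

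#### A.2.6 Proof of Corollary 1

Let $t=\sqrt{2\ln(k/\tau)}$, and suppose that no fitted mean is within $2t$ of $\mu_i$. Consider the set of points closer to $\mu_i$ than to every fitted mean. It has $f$-mass at least $w_i(1-\tau)$ and $\hat f$-mass at most $\tau$. This contradicts $\mathrm{TV}(\hat f,f)\le\tau$.

The separation is at least $6t$, so the fitted means can be matched one-to-one with the true means at distance at most $2t$. Both components of the $i$-th pair put mass at least $1-\tau$ in the Voronoi cell of $\mu_i$. Hence
$$\|w_i\mathcal N(\mu_i,I)-\hat w_i\mathcal N(\hat\mu_i,I)\|_1\le6\tau.$$
This gives $|w_i-\hat w_i|\le6\tau$ and $w_i\min\{1,\|\mu_i-\hat\mu_i\|\}=O(\tau)$. The claim follows because $w_i\ge C\tau$. ∎

### A.3 Proof of Theorem 2

The notation of this section is independent of Section A.2. Let $q=k_0-1$, $m=\lfloor d/2\rfloor$ and $\ell=\lfloor d^{1-\eta/5}\rfloor$, so that $(\ell/d)^{q/2}\le d^{-6}$. Constants may depend on $q$, and $\varphi$ is the standard normal density.

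Let $v$ and $u$ be independent uniform vectors in $\{\pm m^{-1/2}\}^m$, placed on disjoint sets of coordinates of $\mathbb R^d$. Write $\theta=[v,u]\in\mathbb R^{d\times2}$, and let $\pi$ be its law. Put $T=\sqrt{1.5\ln(1/\epsilon)}$ and $a=c_0T\sqrt\epsilon$, where $c_0$ is a small constant. The hard mixtures are
$$f_\theta=\sum_{i=0}^qw_i\,\mathcal N\big(iv+(-1)^iau,\ I\big),\qquad w_i=2^{-q}\binom qi .$$
Larger $k$ is covered by repeating components.

#### A.3.1 Characterization of the Hard Instances

**Lemma 6.** *For small $\epsilon$, there is a function $g:\mathbb R^2\to[-\frac12,\frac12]$ that is orthogonal under $\mathcal N(0,I_2)$ to all polynomials of degree less than $q$ and has the following property. Let $p_\theta$ have density $1+g(\theta^\top x)$ with respect to $\mathcal N(0,I_d)$. Then*
$$\mathrm{TV}\Big(f_\theta,\ w_0\,p_\theta+\sum_{i=1}^qw_i\,\mathcal N(iv,I)\Big)\le\epsilon/2.\tag{6}$$

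*Proof.* We work in the coordinates $(t,y)=\theta^\top x$. Define
$$\Delta(t,y)=\sum_iw_i\varphi(t-i)\big[\varphi(y-(-1)^ia)-\varphi(y)\big],\qquad \omega(t)=\sum_i(-1)^iw_i\varphi(t-i).$$
Then
$$\Delta=\omega(t)\,\frac{\varphi(y-a)-\varphi(y+a)}2+\sum_iw_i\varphi(t-i)\Big[\frac{\varphi(y-a)+\varphi(y+a)}2-\varphi(y)\Big].$$
For $j<q$, the integral $\int t^j\omega$ is a multiple of the $q$-th finite difference of a polynomial of degree $j$, so it vanishes. Hence, for $j,l<q$, the moment $\int t^jy^l\Delta$ is zero if $l\le1$ and is $O(a^2)$ otherwise.

Let $\Delta_T$ be the restriction of $\Delta$ to $[-T,T]^2$. As $\epsilon\to0$,
$$\int(1+|t|+|y|)^{2q}|\Delta-\Delta_T|\le a\,\epsilon^{3/4-o(1)}=o(\epsilon).$$
So the moments $m_{jl}$ of $\Delta_T$ satisfy $T^{-l}|m_{jl}|\le Cc_0^2\epsilon+o(\epsilon)$ for $j,l<q$.

On polynomials of degree less than $q$ in each variable, the map to these moments over $[-1,1]^2$ is invertible. Hence there is a polynomial $\psi$ with moments $T^{-l}m_{jl}$ over $[-1,1]^2$ and with $|\psi|\le Cc_0^2\epsilon+o(\epsilon)$ there. Set
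$$\tilde\Delta=\Delta_T-T^{-1}\psi(t,y/T)\,\mathbf 1\{|t|\le1,\ |y|\le T\},\qquad g=\frac{\tilde\Delta}{w_0\varphi(t)\varphi(y)}.$$
All moments of $\tilde\Delta$ with $j,l<q$ vanish. For small $c_0$ we have $\|\tilde\Delta-\Delta\|_1\le\epsilon$, which is (6). Finally, $|g|\le Ce^{qT}aT+C\epsilon/\varphi(T)$, and this tends to $0$ with $\epsilon$. ∎

#### A.3.2 Characterization of One Block

**Lemma 7.** *For $z\in\mathbb R^2$ and $0\preceq A\preceq I_2$, the mean of $g$ under $\mathcal N(z,I-A)$ has absolute value at most $C\min\{1,\|z\|+\|A\|^{1/2}\}^q$.*

*Proof.* Let $\lambda_0=\|z\|+\|A\|^{1/2}$. We may assume $0<\lambda_0\le1/2$. For $\lambda\in[0,1/2]$, consider the density of $\mathcal N(\lambda z/\lambda_0,\ I-\lambda^2A/\lambda_0^2)$. Its Fourier transform shows that its $j$-th derivative at $\lambda=0$ is the standard Gaussian density times a polynomial of degree at most $j$. For $j<q$, this integrates to zero against $g$. The $q$-th derivative has $L^1$ norm at most $C$ on the whole interval. Taylor's theorem at $\lambda=\lambda_0$ gives the claim. ∎

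**Lemma 8.** *Let $\theta$ have density at most $e^{3\ell}$ with respect to $\pi$, and let $P$ be a fixed projection of rank at most $3\ell$. Then $\Pr[\|P\theta\|_F^2>C(\ell+t)/d]\le e^{-t}$ for $t\ge0$. Consequently $\mathbb E\|P\theta\|_F^j\le C(\ell/d)^{j/2}$ for $j\le q$.*

*Proof.* Under $\pi$, the vectors $\sqrt m\,v$ and $\sqrt m\,u$ are independent and $1$-sub-Gaussian. Comparison with Gaussian vectors gives $\mathbb E_\pi\exp(m\|P\theta\|_F^2/4)\le2^{3\ell}$. Multiply by $e^{3\ell}$ and apply Markov's inequality. ∎

For a block $X=(x_1,\dots,x_b)$, let $\mathbb P_\theta=p_\theta^{\otimes b}$ and $\mathbb P_0=\mathcal N(0,I)^{\otimes b}$. A superscript $\sigma$ denotes the law of a statistic $\sigma(X)$.

**Lemma 9.** *Let $b\le\ell$ and $1\le s\le\ell^2$, and let $\sigma(X)$ take at most $2^s$ values. If $\nu$ has density at most $e^\ell$ with respect to $\pi$, then*
$$\mathbb E_{\theta\sim\nu}\,\mathrm{KL}(\mathbb P_\theta^\sigma\,\|\,\mathbb P_0^\sigma)\le C\sqrt s .$$

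*Proof.* Let $\mathcal L_\theta=\prod_i(1+g(\theta^\top x_i))$ and $Z=\mathbb E_\nu\mathcal L_\theta$. The posterior of $\theta$ given $X$ is $\nu\mathcal L_\theta/Z$. Its density with respect to $\pi$ is at most $3^be^\ell\le e^{3\ell}$.

**Step 1: a second moment.** The Hermite expansion of $g$ starts at degree $q$ or higher, and $\theta^\top\theta'$ is diagonal. Hence
$$|\mathbb E_0\,g(\theta^\top x)g(\theta'^\top x)|\le\tfrac14\|\theta^\top\theta'\|^q.$$
For independent $\theta,\theta'\sim\nu$, Lemma 8 gives $\|\theta^\top\theta'\|^2\le C\ell/d$, except with probability $e^{-2\ell}$. Therefore, for large $d$,
$$\chi:=\mathbb E_{\theta,\theta'}\big|\mathbb E_0\mathcal L_\theta\mathcal L_{\theta'}-1\big|\le C\ell d^{-6}+e^{-2\ell}(5/4)^\ell\le d^{-4}.\tag{7}$$
In particular, $\kappa_0:=\mathrm{KL}(Z\mathbb P_0\|\mathbb P_0)\le\chi\le1$.

**Step 2: replicas.** Let $R=\lceil\sqrt s\rceil\le\ell$. Draw $X\sim Z\mathbb P_0$, and then draw $\Theta=(\theta_1,\dots,\theta_R)$ independently from the posterior. Each pair $(\theta_j,X)$ has the law $\theta\sim\nu$, $X\sim\mathbb P_\theta$.

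The entropies satisfy $H(\Theta|X)=RH(\theta|X)$ and $H(\Theta|\sigma)\le RH(\theta|\sigma)$. Since $I(\Theta;\sigma)\le s$, this gives
$$R\,I(\theta;\sigma)\le s+R\,I(\theta;X)-I(\Theta;X).\tag{8}$$

Let $\Sigma=\mathbb E_\nu\theta\theta^\top$, and let $F$ be spanned by its top $\ell$ eigenvectors. By Lemma 8, their eigenvalues sum to at most $C\ell/d$. Hence $\Sigma\preceq(C/d)I$ on $F^\perp$.

Let $P_j$ project onto the span of $F$ and the columns of $\theta_1,\dots,\theta_{j-1}$. For fixed $\Theta$, define
$$\bar{\mathcal L}_j=\mathbb E_0[\mathcal L_{\theta_j}\mid P_jx_1,\dots,P_jx_b]=\prod_i(1+\bar g_j(x_i)),$$
where $\bar g_j(x)$ is the mean of $g$ under $\mathcal N(\theta_j^\top P_jx,\ I-\theta_j^\top P_j\theta_j)$.

The ratio $\mathcal L_{\theta_j}/\bar{\mathcal L}_j$ is a function of $P_{j+1}X$, and its conditional mean given $P_jX$ is $1$ under $\mathbb P_0$. So $\prod_j\mathcal L_{\theta_j}/\bar{\mathcal L}_j$ is a probability density with respect to $\mathbb P_0$. Nonnegativity of relative entropy gives
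$$I(\Theta;X)+\kappa_0=\mathbb E\,\mathrm{KL}(\mathbb P_{X|\Theta}\|\mathbb P_0)\ge\sum_j\mathbb E\ln\frac{\mathcal L_{\theta_j}}{\bar{\mathcal L}_j}.$$
Also $\mathbb E\ln\mathcal L_{\theta_j}=I(\theta;X)+\kappa_0$. Substituting into (8) and using $\ln(1+x)\le|x|$, we get
$$R\,I(\theta;\sigma)\le s+\sum_{j=1}^R\sum_{i=1}^b\mathbb E|\bar g_j(x_i)|.\tag{9}$$

**Step 3: dependence between replicas.** Fix $i$ and $j$, and put $y=(P_j-P_1)x_i\in F^\perp$. Lemma 7 gives
$$|\bar g_j(x_i)|\le C\big(\|P_j\theta_j\|_F^q+\|\theta_j^\top P_1x_i\|^q+\|\theta_j^\top y\|^2\big).$$
The first term has mean at most $Cd^{-6}$, by Lemma 8 applied conditionally on $X$ and the earlier replicas. The pair $(\theta_j,x_i)$ has density at most $3/2$ with respect to $\nu\otimes\mathcal N(0,I)$. So the second term has mean at most $C\,\mathbb E_\nu\|P_1\theta\|_F^q\le Cd^{-6}$.

For the third term, let $\mathbb E'$ denote expectation when $X\sim\mathbb P_0$ and the replicas are still drawn from $\nu\mathcal L_\theta/Z$. Put $\Xi=\mathbb E_\nu[(\mathcal L_\theta-1)\theta\theta^\top]$. Integrating out $\theta_j$ cancels the density $Z$, so
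$$\mathbb E\|\theta_j^\top y\|^2=\mathbb E'\,y^\top(\Sigma+\Xi)y\le\frac Cd\,\mathbb E'\|y\|^2+\big(\mathbb E_0\|\Xi\|_F^2\ \mathbb E_0\|x_i\|^4\big)^{1/2}.$$
Expanding the square gives $\mathbb E_0\|\Xi\|_F^2\le2\chi$. By (7), the last term is at most $C/d$.

Replacing $x_i$ by an independent copy changes the posterior by a factor of at most $9$. So, under $\mathbb E'$, the law of $(x_i,\theta_1,\dots,\theta_{j-1})$ has density at most $9^R$ with respect to a law in which $x_i$ is Gaussian and independent of the replicas. Since $P_j-P_1$ has rank at most $2R$, we get $\mathbb E'e^{\|y\|^2/4}\le18^R$. Jensen's inequality then gives $\mathbb E'\|y\|^2\le CR$.

Altogether $\mathbb E|\bar g_j(x_i)|\le CR/d$, and (9) gives $I(\theta;\sigma)\le s/R+CbR/d\le C\sqrt s$. By data processing, the left side of the lemma is at most $I(\theta;\sigma)+\kappa_0$. ∎

#### A.3.3 Proof of Theorem 2

**The stream.** Draw $\theta\sim\pi$. The adversary uses a maximal coupling to turn each sample of $f_\theta$ into a sample of the second distribution in (6). With probability $1-o(1)$ as $d\to\infty$, this changes at most $\epsilon n$ samples. Otherwise the adversary changes nothing.

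It then labels each point *early* or *late*, according to the conditional probability that the point came from $p_\theta$, and presents the early points first. Up to an event of probability $o(1)$, the stream has the following form:

- The number of early points is independent of $\theta$.
- The early points are i.i.d. from $p_\theta$.
- The late points are i.i.d. from a law that depends only on $v$.

We condition on the number of early points and on the coins of the algorithm. In the *null experiment*, the early points are standard Gaussian and everything else is unchanged.

**The state after the early points.** Cut the early points into $J\le2n/\ell$ blocks of length at most $\ell$, and let $\sigma_j$ be the state after block $j$. Note that $s\le d^{2-\eta}\le\ell^2$. Let $\kappa=C\sqrt s$ be the bound of Lemma 9.

For each $j$ and each state $w$, let $\mathcal B_{j,w}$ be the set of $\theta$ for which the law of $\sigma_j$ given $\sigma_{j-1}=w$ has relative entropy above $\kappa$ with respect to its null law. Then $\pi(\mathcal B_{j,w})<e^{-\ell}$. Otherwise, $\pi$ conditioned on this set would contradict Lemma 9.

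Let $\lambda_j$ be the log-likelihood ratio of $(\theta,\sigma_1,\dots,\sigma_j)$ between the true and null experiments. Let $\tau$ be the first $j$ with $\theta\in\mathcal B_{j,\sigma_{j-1}}$, or $J+1$ if there is none. The event $\{j<\tau\}$ is determined by $\theta,\sigma_0,\dots,\sigma_{j-1}$. On this event, the positive part of $\lambda_j-\lambda_{j-1}$ has conditional mean at most $\kappa+1$. By Markov's inequality,
$$\Pr[\lambda_{\tau-1}>\ell/2]\le\frac{2J(\kappa+1)}{\ell}=O\Big(\frac{n\sqrt s}{\ell^2}\Big)=O(d^{-\eta/10}).$$

In the null experiment, $\theta$ is independent of the states. A change of measure gives $\Pr[\tau=j,\ \lambda_{j-1}\le\ell/2]\le e^{\ell/2}e^{-\ell}$ for $j\le J$. Hence $\lambda_J\le\ell/2$ with probability $1-o(1)$. For every event $\mathcal E$ determined by $\theta$, $\sigma_J$ and the late points, it follows that
$$\Pr[\mathcal E]\le o(1)+e^{\ell/2}\,{\Pr}_{\rm null}[\mathcal E].\tag{10}$$

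**The error.** Let $\Phi$ be the standard normal distribution function. Under $f_{[v,u']}$, the function $\operatorname{sign}\omega(\langle x,v\rangle)\cdot\operatorname{sign}\langle x,u\rangle$ has mean
$$\|\omega\|_1\big(2\Phi(a\langle u,u'\rangle)-1\big).$$
Here $\|\omega\|_1>0$ depends only on $q$. So there is a constant $c_1>0$ such that $\mathrm{TV}(f_{[v,u]},f_{[v,u']})\ge c_1a$ whenever $\langle u,u'\rangle\le1/2$.

Let $\mathcal E$ be the event $\mathrm{TV}(\hat f,f_\theta)<c_1a/2$. Given $v$ and $\hat f$, any two vectors $u$ for which $\mathcal E$ holds have inner product above $1/2$. By Hoeffding's inequality, these vectors have measure at most $e^{-m/8}$. In the null experiment, $u$ is independent of $(v,\hat f)$. Thus (10) gives
$$\Pr[\mathcal E]\le o(1)+e^{\ell/2-m/8}=o(1).$$
By averaging, the same holds for some fixed $\theta$. Since $a=c_0\sqrt{1.5\,\epsilon\ln(1/\epsilon)}$, the theorem follows. ∎

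#### A.3.4 Proof of Corollary 2

Here $a$ and $b$ are the exponents in the corollary. Apply Theorem 1 with $\gamma<a-1$ and Theorem 2 with $\eta<4-2a-b$.

With unlimited memory, run the minimum-distance estimate of Section A.2.5 on the whole stream with $U=\mathbb R^d$. Then $\ln|\mathcal A_U|=O(kd\ln(k/\epsilon))=o(n)$, so the same argument gives error $O(\epsilon)$. ∎
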